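\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\poly}{\mathrm{poly}}

\title{Truncated Regression at the Minimax Rate\\ for Arbitrary Covariates and Survival Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax rate of truncated linear regression with oracle access to the survival sets, and we attain it in polynomial time. In this problem a response $y=w^{*T}x+\varepsilon$, with $x\in\R^k$ and Gaussian noise, is recorded only if it falls in a survival set. Daskalakis, Gouleakis, Tzamos and Zampetakis \cite{DGTZ19} obtained error $\poly(1/a)\sqrt{k\log(n)/n}$ from $n$ samples, where $a$ is an averaged survival probability. Their bound also grows with the size of the covariates and of $w^*$, and their algorithm is efficient for finite unions of intervals.

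Under their survival assumption alone, we show that the optimal squared Mahalanobis error at confidence $1-\delta$ has order $\log(1+m/(na^2))$, where $m=k+\log(2/\delta)\le n$. The covariates and $w^*$ are otherwise unrestricted, and each sample may have its own measurable survival set. If the sets are unions of intervals of length at least $s\le1$, and $a\ge e^{-n}$, the optimal rate is the smaller of this quantity and $(m/n)(\log(1/a)+s^{-2})$. One algorithm attains all these rates without knowing $a$ or $s$. It minimizes a convex rank loss, built from membership queries near the responses, under a semidefinite constraint.

The analysis extends to adaptively chosen covariates and sets. As a corollary, the dependence on $a$ in the known guarantee for single-layer networks with noisy ReLU activations drops from $\poly(1/a)$ to $\sqrt{1+\log(1/a)}$.
\end{abstract}

\section{Introduction}

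Many data sets are filtered by the very quantity that one wants to explain. An income survey may enroll only households below a threshold, and an instrument may register only signals within its range. Such data are called \emph{truncated}. Estimators that ignore the filter stay biased no matter how many samples are collected.

The basic model of this situation is \emph{truncated linear regression}, studied since \cite{Tob58,Ame73,HW77}. A response $y=w^{*T}x+\varepsilon$ is generated with $\varepsilon\sim\normal(0,1)$, and the pair $(x,y)$ is revealed only if $y$ lies in a set $S$. The task is to estimate $w^*\in\R^k$ from $n$ revealed pairs $(x_i,y_i)$. We write $X=\frac1n\sum_ix_ix_i^T$ and $\|v\|_X^2=v^TXv$.

The first efficient estimator with a finite-sample guarantee is due to Daskalakis, Gouleakis, Tzamos and Zampetakis \cite[Theorem 1]{DGTZ19}. They assume that an averaged survival probability is at least $a$, that $\|x_i\|_\infty\le B$ and $\|w^*\|_2\le B_w$, that $X\succeq b^2I$, and that $X\succeq\frac{\log k}{n}x_ix_i^T$ for all $i$. Their theorem gives, with probability $2/3$,
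\begin{equation}\label{eq:old}
\|\hat w-w^*\|_2\le\poly(1/a)\cdot\frac{BB_w}{b^2}\sqrt{\frac{k\log n}{n}} .
\end{equation}
The running time is $\poly(n,r,k,1/a)$ when $S$ is a union of $r$ intervals.

Our goal is to find the exact statistical price of truncation. We allow a different set $S_i$ for each sample, available only through a membership oracle, so the filter may depend on the covariates. We use two conditions, and the second is optional.
\begin{description}
\item[Assumption I:] the survival assumption of \cite{DGTZ19}, unchanged. It holds in particular if each revealed sample had probability at least $a$ of surviving.
\item[Assumption II:] each $S_i$ is a union of any number of intervals of length at least $s\in[0,1]$. The value $s=0$ allows all measurable sets.
\end{description}
With $m=k+\log(2/\delta)\le n$ and $a\ge e^{-n}$, we prove that the minimax value of $\|\hat w-w^*\|_X^2$ at confidence $1-\delta$ is, up to absolute constants,
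\begin{equation}\label{eq:rate}
R=\min\{R_1,R_2\},\qquad R_1=\log\Big(1+\frac{m}{na^2}\Big),\qquad R_2=\frac mn\Big(\log\frac1a+\frac1{s^2}\Big).
\end{equation}
Here $R_2=\infty$ if $s=0$. Theorem \ref{thm:main} attains this rate in time $\poly(n)$ without knowing $a$ or $s$, and Theorem \ref{thm:lower} is the matching lower bound. In particular, if $X\succeq b^2I$, then for arbitrary measurable sets
\[
\|\hat w-w^*\|_2\le\frac{C}{ab}\sqrt{\frac{k+\log(2/\delta)}{n}} .
\]
Compared with \eqref{eq:old}, the factors $B$, $B_w$ and $\log n$ disappear, and so do the condition on individual covariates and the restriction to unions of intervals. The dependence on $a$ and $\delta$ is optimal. Theorem \ref{thm:adaptive} treats covariates and sets that are chosen in response to earlier observations.

Sections \ref{sec:prelim} and \ref{sec:model} set up the problem. Section \ref{sec:main} states the three theorems and proves the first, and Section \ref{sec:neural} gives an application. The remaining proofs are in the appendices.

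\medskip\noindent\textbf{Learning Single-Layer Neural Networks with Noisy Activation Functions.}
It was observed in \cite{DGTZ19} that learning the map $x\mapsto\max\{0,w^{*T}x+\varepsilon\}$ reduces to regression truncated to a half-line. A half-line has $s=1$, so \eqref{eq:rate} improves the dependence on $a$ in their guarantee exponentially.

\subsection{Overview of the Techniques}

The likelihood of a truncated sample contains the Gaussian mass of $S_i$, which can be too small to estimate from membership queries. We avoid it by conditioning. We place a grid of length at most one around $y_i$, with $y_i$ at a uniformly random position, and we query all its points. Given the grid, $y_i$ has an explicit discrete distribution. For a candidate mean, our score is the centered rank of $y_i$ in the corresponding distribution. The score is monotone and bounded, so it integrates to a convex Lipschitz loss. The fluctuations of such a loss can be controlled for every design, with no logarithmic factor.

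A bounded score carries little information about a large error on a few influential samples. We exclude such errors with a convex constraint. Each sample is charged a multiple of its squared residual plus $\log(1/\mu_i)$, where $\mu_i$ is the fraction of its grid that lies in $S_i$. The charges are added with weights $\min\{M_{ii},1\}$, where $M$ ranges over a set of positive semidefinite matrices. Capping the weights at one makes the true parameter feasible with no further condition on the design. The term $\log(1/\mu_i)$ creates a trade-off: a feasible candidate can be far from the truth only if the grids are well filled, and then the loss has large curvature. This trade-off produces the logarithm in $R_1$.

Several ingredients are borrowed. The constraint descends from the matrix projection set of \cite{DGTZ19}. Conditioning away an intractable factor is classical \cite{Kal78,LQ00}, and randomly positioned windows appear in slice sampling \cite{Nea03}. Bounded monotone scores go back to \cite{Hub64}, and the truncated Gaussian distribution function serves as a pivot in \cite{LSST16}. We also use Gaussian rounding of semidefinite programs as in \cite{Nes98}, the switching subgradient method of \cite{Pol67}, and a selection rule in the spirit of \cite{Lep91}.

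\subsection{Further Related Work}

The algorithmic study of truncation began with Gaussian estimation \cite{DGTZ18}. For regression with a known set, \cite{DRZ20} treats sparse coefficients and \cite{DSYZ21} treats an unknown noise variance. We do not consider these two variants. For i.i.d.\ samples from truncated exponential families, \cite{KKT25} obtains running time and query complexity polynomial in the inverse survival probability.

After \cite{DGTZ19}, the closest work is by Plevrakis \cite{Ple21}, who allows dependent data, vector responses and varying sets given by oracles. His theorem on time series needs an initial confidence ellipsoid and a survival bound on all but a few samples. For scalar responses it gives squared error $\tilde O(\poly(1/a)k^2/n)$. Theorem \ref{thm:adaptive} gives $O(k\log(2B/b)/(a^2n))$.

A separate line of work gives up the oracle and restricts the set and the covariates instead. Gaussian covariates are treated in \cite{LMZ24,LDM26}. For sub-Gaussian covariates, bounded $w^*$ and an unknown union of intervals, \cite{KMKC26} achieves polynomial time. To our knowledge, none of these works determines the dependence of the regression error on $a$.

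\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean norm, and we set $\mathrm{sign}(0)=0$. The letters $c,C,C_0,\dots$ denote positive absolute constants. We have not optimized them, and some are very large. Running time counts oracle calls, real arithmetic including $\exp$ and $\log$, and eigendecompositions.

\smallskip\noindent\textbf{Truncated Gaussian Distribution.}
Let $\phi$ be the standard normal density, and let $S\subseteq\R$ have positive Lebesgue measure. We put $\normal(t,1;S)=\int_S\phi(z-t)\,dz$. The distribution $\normal(t,1,S)$ has density $\mathbf 1_S(z)\phi(z-t)/\normal(t,1;S)$.

\smallskip\noindent\textbf{Membership Oracle of a Set.}
On input $z$, the oracle for $S$ reports whether $z\in S$.

\section{Truncated Linear Regression Model}\label{sec:model}

Fix $x_1,\dots,x_n\in\R^k$ and sets $S_1,\dots,S_n\subseteq\R$ of positive measure. We observe independent responses
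\begin{equation}\label{eq:model}
y_i\sim\normal(\theta_i^*,1,S_i),\qquad\theta_i^*=w^{*T}x_i .
\end{equation}
The setting analyzed in \cite{DGTZ19} is the case of equal sets. Independent pairs $(x,y)$ truncated to a subset of $\R^{k+1}$ also follow \eqref{eq:model}, once we condition on the revealed covariates.

\begin{definition}[\textsc{Survival Probability}]
Sample $i$ has survival probability $\alpha_i=\normal(\theta_i^*,1;S_i)$. We write $L_i=\log(1/\alpha_i)$.
\end{definition}

\begin{assumption}[\textsc{Averaged Survival Probability} \cite{DGTZ19}]\label{asp:surv}
For some $a\in(0,1]$ and $L=\log(1/a)$,
\[ \sum_iL_i\,x_ix_i^T\preceq L\sum_ix_ix_i^T . \]
\end{assumption}

\begin{assumption}[\textsc{Interval Length}]\label{asp:len}
For some $s\in[0,1]$, every point of every $S_i$ lies in an interval of length at least $s$ that is contained in $S_i$.
\end{assumption}

We work with vectors of fitted values. Let $V=\{(w^Tx_i)_{i\le n}:w\in\R^k\}$, and let $\Pi$ be the orthogonal projection onto $V$. If $\hat\theta\in V$ corresponds to $\hat w$, then $\|\hat\theta-\theta^*\|^2=n\|\hat w-w^*\|_X^2$. Assumption \ref{asp:surv} says that $\sum_iL_iu_i^2\le L\|u\|^2$ for all $u\in V$.

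\section{Estimating the Parameters of a Truncated Linear Regression}\label{sec:main}

Our main theorem is the following.

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$ and $m=k+\log(2/\delta)\le n$. Given $\delta$, $n$ samples from \eqref{eq:model} and the membership oracles, the algorithm of Section \ref{sec:alg} runs in time $\poly(n)$ and outputs $\hat w$. If Assumptions \ref{asp:surv} and \ref{asp:len} hold with $a\in[e^{-n},1]$ and $s\in[0,1]$, then with probability at least $1-\delta$,
\[
\|\hat w-w^*\|_X^2\le C\min\Big\{\log\Big(1+\frac m{na^2}\Big),\ \frac mn\Big(\log\frac1a+\frac1{s^2}\Big)\Big\}.
\]
The bound given by the first term also holds for $a<e^{-n}$.
\end{theorem}

The algorithm makes $N=\lceil C_0n\rceil$ nonadaptive queries per sample. The proof uses only $N\ge C_0\min\{n,1/a\}$, so $O(1/a)$ queries per sample suffice when $a$ is known. The rate cannot be improved, even if all samples share one known interval.

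\begin{theorem}\label{thm:lower}
Let $\delta\in(0,1/3]$, $m=k+\log(2/\delta)\le n$, $a\in(0,1]$ and $s\in[0,1]$. There are covariates and an interval $S_1=\dots=S_n$ of length at least $s$ with the following property. For every estimator there is a $w^*$, with $\alpha_i\ge a$ for all $i$, under which $\|\hat w-w^*\|_X^2\ge cR$ with probability greater than $\delta$.
\end{theorem}

We call the samples \emph{adaptive} if $(x_i,S_i)$ may depend on the earlier samples, and $y_i\sim\normal(\theta_i^*,1,S_i)$ conditionally on those samples and on $(x_i,S_i)$.

\begin{theorem}\label{thm:adaptive}
Consider adaptive samples with $\|x_i\|_\infty\le B$. Fix $b\in(0,B]$, $a\in[e^{-n},1]$ and $s\in[0,1]$. Run the same algorithm, and define $R$ by \eqref{eq:rate}, with
\[ m=C_2\big(k\log(2B/b)+\log(2/\delta)\big)\le n . \]
Outside an event of probability at most $\delta$, whenever Assumptions \ref{asp:surv} and \ref{asp:len} and $X\succeq b^2I$ hold, we have $\|\hat w-w^*\|_X^2\le CR$.
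\end{theorem}

We do not claim that the factor $\log(2B/b)$ is optimal. Theorems \ref{thm:lower} and \ref{thm:adaptive} are proved in Appendices \ref{app:lower} and \ref{app:adaptive}. The rest of this section proves Theorem \ref{thm:main}.

\subsection{Local Grids and the Rank Loss}

Draw independent uniform $J_i\in\{0,\dots,N-1\}$, and set
\[
\zeta_i=y_i-J_i/N,\qquad A_i=S_i\cap\{\zeta_i+j/N:0\le j<N\},\qquad\mu_i=|A_i|/N .
\]
The set $A_i$ contains $y_i$ and is determined by $\zeta_i$. In the analysis we write $t_i=\zeta_i-\theta_i^*$.

\begin{definition}[\textsc{Rank Loss}]
Let $Q_{i,t}$ be the distribution on $A_i$ with weights proportional to $\phi(z-t)$. Define
\[
\psi_i(t)=\E_{Z\sim Q_{i,t}}\,\mathrm{sign}(Z-y_i),\qquad F(\theta)=\sum_i\int_0^{\theta_i}\psi_i(t)\,dt .
\]
\end{definition}

We have $|\psi_i|\le1$ and $\psi_i'(t)=\mathrm{Cov}_{Q_{i,t}}(Z,\mathrm{sign}(Z-y_i))\ge0$. Hence $F$ is convex, and
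\[
F(\theta^*+u)-F(\theta^*)=\sum_if_i(u_i),\qquad f_i(v)=\int_0^v\psi_i(\theta_i^*+r)\,dr,
\]
where each $f_i$ is $1$-Lipschitz.

\begin{lemma}\label{lem:grid}
(a) Given $\zeta_i$, the response $y_i$ has distribution $Q_{i,\theta_i^*}$.

(b) $\E[e^{t_i^2/4}/\mu_i]\le e^2/\alpha_i$.

(c) If, given $\zeta_i$, we draw $Z\sim Q_{i,\theta_i^*+v}$ independently of $y_i$, then
\[ \E[\psi_i(\theta_i^*+v)\mid\zeta_i]=\E[\tanh(v|Z-y_i|/2)\mid\zeta_i]. \]
In particular $\E[\psi_i(\theta_i^*)\mid\zeta_i]=0$, and $\E[f_i(v)\mid\zeta_i]\ge0$ for all $v$.
\end{lemma}

\begin{proof}
The pair $(\zeta_i,J_i)$ has density
\begin{equation}\label{eq:joint}
(\zeta,j)\mapsto\frac{\mathbf 1_{S_i}(\zeta+j/N)\,\phi(\zeta+j/N-\theta_i^*)}{N\alpha_i},
\end{equation}
which gives (a). Summing over $j$, the density of $\zeta_i$ is at most $(\mu_i/\alpha_i)\max_{0\le r\le1}\phi(t_i+r)$. Splitting the integral at $0$ and $-1$ gives
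\[
\alpha_i\,\E[e^{t_i^2/4}/\mu_i]\le\int e^{t^2/4}\max_{0\le r\le1}\phi(t+r)\,dt\le\frac1{\sqrt2}+\frac{e^{1/4}}{\sqrt{2\pi}}+\sqrt{2e}<e^2 .
\]
For (c), take $z>z'$ in $A_i$. Let $p$ and $p'$ be the conditional probabilities that $(Z,y_i)$ equals $(z,z')$ and $(z',z)$. Then $p/p'=e^{v(z-z')}$, so $p-p'=(p+p')\tanh(v(z-z')/2)$. Now sum over all such pairs.
\end{proof}

\subsection{Outline of Proof of Theorem \ref{thm:main}}\label{sec:outline}

We minimize $F$ over the following nested sets.

\begin{definition}[\textsc{Feasible Sets}]
Let $\mathcal M$ be the set of positive semidefinite $n\times n$ matrices with range in $V$ and trace at most $m$. Put
\[
\lambda_i(t)=\log\frac1{\mu_i}+\frac{(\zeta_i-t)^2}4,\qquad
\Gamma_M(\theta)=\sum_i\lambda_i(\theta_i)\min\{M_{ii},1\},\qquad
\Gamma(\theta)=\max_{M\in\mathcal M}\Gamma_M(\theta).
\]
The feasible set of level $\ell$ is $\D_\ell=\{\theta\in V:\Gamma(\theta)\le\ell m\}$.
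\end{definition}

Each $\lambda_i$ is nonnegative and convex, so $\D_\ell$ is convex. The analysis uses
\[
\ell^*=\lceil L\rceil+59,\qquad\rho^2=KnR,\qquad
\bar f_i(v)=\begin{cases}\E[f_i(v)\mid\zeta_i]&\text{if }R_1\le R_2,\\ \E f_i(v)&\text{otherwise,}\end{cases}
\]
where $K$ is a large absolute constant. Since $m\le n$, concavity gives $nR_1/m\ge\log(1+a^{-2})\ge L+\log2$. Also $nR_2/m\ge L+1$. So for large $K$,
\begin{equation}\label{eq:rho}
\rho^2\ge48\,\ell^*m .
\end{equation}
Finally, let
\[
\xi_i=\max\{\lambda_i(\theta_i^*)-L_i-2,\,0\},\qquad
\Xi=\sup_{u\in V,\ \|u\|^2\le m}\ \sum_i\xi_i\min\{u_i^2,1\}.
\]
By Lemma \ref{lem:grid}(b) and Markov's inequality, $\Prob(\xi_i>v)\le e^{-v}$ for $v\ge0$.

The proof needs three statistical properties:
\begin{enumerate}
\item[(i)] \textbf{small excess charge:} $\Xi\le14m$;
\item[(ii)] \textbf{small score at the truth:} $\|\Pi\nabla F(\theta^*)\|\le5\sqrt m$;
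\item[(iii)] \textbf{uniform deviation:} $\sum_i(\bar f_i-f_i)(u_i)\le5\rho\sqrt m$ for all $u\in V$ with $\|u\|\le\rho$.
\end{enumerate}
Section \ref{sec:feas} establishes them and shows that $\theta^*$ is feasible. Sections \ref{sec:curv} and \ref{sec:growth} show that $F$ grows on $\D_{\ell^*}$ beyond distance $\rho$ from $\theta^*$. Section \ref{sec:opt} solves the optimization problem at each level, and Section \ref{sec:proof} shows how to choose among the levels.

\subsection{Concentration and Feasibility of the True Parameter}\label{sec:feas}

The next two lemmas are proved in Appendix \ref{app:conc}.

\begin{lemma}\label{lem:dev}
Let $g_1,\dots,g_n$ be independent random $1$-Lipschitz functions with $g_i(0)=0$, and let $r>0$. With probability at least $1-e^{-m}$, every $u\in V$ with $\|u\|\le r$ satisfies $\sum_i(\E g_i(u_i)-g_i(u_i))\le5r\sqrt m$.
\end{lemma}

\begin{lemma}\label{lem:xi}
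$\Prob(\Xi>14m)\le e^{-m}$.
\end{lemma}

Lemma \ref{lem:dev} with $g_i(v)=\psi_i(\theta_i^*)v$ gives (ii). With $g_i=f_i$ it gives (iii); if $R_1\le R_2$, we apply it conditionally on $\zeta=(\zeta_1,\dots,\zeta_n)$. So (i)--(iii) hold together with probability at least $1-3e^{-m}\ge1-\delta$.

\begin{lemma}\label{lem:feas}
Assumption \ref{asp:surv} and property (i) imply $\theta^*\in\D_{\ell^*-1}$.
\end{lemma}

\begin{proof}
Fix $M\in\mathcal M$ and draw $u\sim\normal(0,M)$. Expectations in this proof are over $u$ only. We have $u\in V$ and $\E\|u\|^2\le m$, so
\[ \sum_i(L_i+2)M_{ii}=\E\sum_i(L_i+2)u_i^2\le(L+2)m . \]
A standard normal $g$ has $\E\min\{g^2,1\}=1-2\phi(1)>1/2$. Hence $\min\{M_{ii},1\}\le2\,\E\min\{u_i^2,1\}$. Rescaling $u$ when $\|u\|^2>m$ shows that $\sum_i\xi_i\min\{u_i^2,1\}\le\Xi\,(1+\|u\|^2/m)$. Therefore
\[ \Gamma_M(\theta^*)\le(L+2)m+4\,\Xi\le(L+58)m .\qedhere \]
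\end{proof}

\subsection{Curvature of the Rank Loss}\label{sec:curv}

We need one curvature bound for arbitrary sets and one for unions of long intervals. Both are proved in Appendix \ref{app:curv}.

\begin{lemma}\label{lem:curv1}
For every $v\in\R$, $\ \E[f_i(v)\mid\zeta_i]\ge\dfrac{v^2}{44}\Big(\mu_ie^{-|t_i|-|v|}-\dfrac1N\Big)$.
\end{lemma}

\begin{lemma}\label{lem:curv2}
There is an absolute constant $C_1$ such that the following holds under Assumption \ref{asp:len} with $s>0$. If $C_1(1/s+\sqrt{L_i})\le h\le N/4$, then $\E f_i(v)\ge\frac{|v|}4\tanh\frac{|v|}{32h}$ for every $v\in\R$.
\end{lemma}

\subsection{Growth on the Feasible Set}\label{sec:growth}

These bounds weaken when a single coordinate of the error is large. The constraint guarantees that at least half of the squared error sits on coordinates that are, on average, well behaved.

\begin{lemma}\label{lem:light}
Suppose that $\theta^*,\theta^*+u\in\D_{\ell^*}$ and $\|u\|=\rho$. Let $I=\{i:u_i^2\le\rho^2/m\}$. Then $\sum_{i\in I}u_i^2\ge\rho^2/2$, and the probability weights $p_i=u_i^2/\sum_{j\in I}u_j^2$ satisfy
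\[ \sum_{i\in I}p_i\kappa_i\le\ell^*,\qquad\text{where }\ \kappa_i=\log\frac1{\mu_i}+\frac{t_i^2+u_i^2}{24}. \]
\end{lemma}

\begin{proof}
Since $t^2+(t-v)^2\ge(t^2+v^2)/3$, we have $\kappa_i\le\frac12(\lambda_i(\theta_i^*)+\lambda_i(\theta_i^*+u_i))$. Average the two constraints for $M=muu^T/\rho^2$. With $\pi_i=u_i^2/\rho^2$, this gives
\[ m\sum_{i\in I}\pi_i\kappa_i+\sum_{i\notin I}\kappa_i\le\ell^*m . \]
By \eqref{eq:rho}, $\kappa_i\ge\pi_i\rho^2/24\ge2\ell^*m\pi_i$. So, with $\eta=\sum_{i\notin I}\pi_i$, we get $0\le\sum_{i\in I}\pi_i\kappa_i\le\ell^*(1-2\eta)$. Thus $\eta\le1/2$, and dividing by $1-\eta$ gives the second claim.
\end{proof}

It matters that $\ell^*$ appears here with coefficient one, because the next proof exponentiates it.

\begin{lemma}\label{lem:growth}
Suppose that Assumptions \ref{asp:surv} and \ref{asp:len} hold, that $L\le n$ and $N\ge C_0\min\{n,1/a\}$, and that $C_0$ and $K$ are large enough. Then every $u$ as in Lemma \ref{lem:light} satisfies $\sum_i\bar f_i(u_i)\ge31\rho\sqrt m$.
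\end{lemma}

\begin{proof}
All terms are nonnegative, so we may discard any of them.

\smallskip\noindent\textbf{Case $R_1\le R_2$.}
By Cauchy--Schwarz, $\sum_Ip_iu_i^2\ge\frac1n\sum_Iu_i^2\ge KR_1/2$. We use $|t|\le t^2/24+6$ and $|v|\le v^2/48+12$. For $K\ge48$, Lemma \ref{lem:light} gives
\[
\sum_Ip_i\Big(\log\frac1{\mu_i}+|t_i|+|u_i|\Big)\le\ell^*+18-\frac1{48}\sum_Ip_iu_i^2\le L+78-\frac{R_1}2 .
\]
Let $\nu=ae^{R_1/2}=\sqrt{a^2+m/n}$. Jensen's inequality yields $\sum_Ip_i\mu_ie^{-|t_i|-|u_i|}\ge e^{-78}\nu$. Since $1/\nu\le\min\{n,1/a\}$, a large $C_0$ ensures $1/N\le e^{-78}\nu/2$. Lemma \ref{lem:curv1} then gives $\sum_I\bar f_i(u_i)\ge c\rho^2\nu$. Finally, with $q=m/(na^2)$,
\[ \rho^2\nu^2=Km\,\frac{(1+q)\log(1+q)}{q}\ge Km . \]
So the sum is at least $c\sqrt K\rho\sqrt m$.

\smallskip\noindent\textbf{Case $R_2<R_1$.}
Let $\Lambda=\sqrt{L+s^{-2}}\ge1$, so that $\rho=\Lambda\sqrt{Km}$. We have $\Lambda^2\le nR_1/m\le\min\{a^{-2},n(2L+1)\}$, and hence $\Lambda\le2\min\{n,1/a\}$. Thus $h=4C_1\Lambda$ is at most $N/4$ for large $C_0$.

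Lemma \ref{lem:light} and Assumption \ref{asp:surv} give $\sum_Ip_iu_i^2\le24\ell^*$ and $\sum_Ip_iL_i\le2L$. By Markov's inequality, the indices in $I$ with
\[ u_i^2\le96\ell^*\le96\cdot60\,\Lambda^2\qquad\text{and}\qquad L_i\le8L \]
have $p$-mass at least $1/2$. So their values $u_i^2$ add up to at least $\rho^2/4$. Lemma \ref{lem:curv2} applies to each of them. The argument of $\tanh$ is bounded by an absolute constant, so $\bar f_i(u_i)\ge cu_i^2/\Lambda$. The sum is at least $c\rho^2/(4\Lambda)=(c/4)\sqrt K\rho\sqrt m$.

\smallskip
In both cases $c$ does not depend on $K$, so a large $K$ finishes the proof.
\end{proof}

\subsection{Optimization over the Feasible Set}\label{sec:opt}

The following lemma is proved in Appendix \ref{app:opt}.

\begin{lemma}\label{lem:opt}
Let $\ell\ge1$.

(a) Every $\theta\in\D_\ell$ satisfies $\|\theta-\Pi\zeta\|^2\le8n\ell$.

(b) There is a procedure $\textsc{Solve}(\ell)$, with running time $\poly(n,N,\ell)$, that either fails or returns a point $\theta^{[\ell]}\in\D_\ell$. If $\theta^*\in\D_{\ell-1}$, it does not fail, and $F(\theta^{[\ell]})\le F(\theta^*)+m$.
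\end{lemma}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

The algorithm goes through the levels $\ell=1,\dots,n+59$ and keeps a current point $\hat\theta$. When a level returns a different point, the algorithm considers the slope
\begin{equation}\label{eq:slope}
\frac{F(\hat\theta)-F(\theta^{[\ell]})}{\|\hat\theta-\theta^{[\ell]}\|}.
\end{equation}
This is the average along a segment of a directional derivative of $F$, which is monotone and lies in $[-\sqrt n,\sqrt n]$. A Riemann sum with $\lceil2\sqrt n\rceil$ nodes therefore computes it to within $1$. The algorithm moves to $\theta^{[\ell]}$ if the computed value exceeds $11\sqrt m$. So the slope is at least $10\sqrt m$ if it moves, and at most $12\sqrt m$ if it stays. The total time is $\poly(n)$ by Lemma \ref{lem:opt}.

Assume (i)--(iii), and first let $L\le n$. By Lemma \ref{lem:feas}, $\theta^*\in\D_{\ell^*-1}$. Lemma \ref{lem:growth} and (iii) show that $F(\theta)-F(\theta^*)\ge26\rho\sqrt m$ for all $\theta\in\D_{\ell^*}$ at distance $\rho$ from $\theta^*$. By convexity of $F$ and $\D_{\ell^*}$,
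\begin{equation}\label{eq:growth}
F(\theta)-F(\theta^*)\ge26\sqrt m\,\|\theta-\theta^*\|\qquad\text{for all }\theta\in\D_{\ell^*}\text{ with }\|\theta-\theta^*\|\ge\rho .
\end{equation}
Since $\rho\ge\sqrt m$, Lemma \ref{lem:opt}(b) and \eqref{eq:growth} give $\|\theta^{[\ell^*]}-\theta^*\|<\rho$.

Let $\theta^\circ\in\D_{\ell^*}$ be the current point after level $\ell^*$, and let $d=\|\theta^\circ-\theta^*\|$. Whether or not the algorithm moved at that level,
\[
F(\theta^\circ)\le F(\theta^{[\ell^*]})+12\sqrt m\,\|\theta^\circ-\theta^{[\ell^*]}\|\le F(\theta^*)+25\sqrt m\max\{\rho,d\}.
\]
By \eqref{eq:growth}, $d<\rho$. Each later move lowers $F$ by at least $10\sqrt m$ times its length. So the final point $\hat\theta$, at distance $\hat d$ from $\theta^*$, satisfies
\[ F(\hat\theta)\le F(\theta^*)+25\sqrt m\,\rho-10\sqrt m\,(\hat d-\rho). \]
On the other hand, convexity and (ii) give $F(\hat\theta)\ge F(\theta^*)-5\sqrt m\,\hat d$. Hence $\hat d\le7\rho$, that is, $\|\hat w-w^*\|_X^2\le49KR$.

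Now let $L>n$. Then $\theta^*\in\D_{\ell^*}$, and the output lies in $\D_{\ell^*}$ or equals $\Pi\zeta$. Lemma \ref{lem:opt}(a) gives $\|\hat w-w^*\|_X^2\le32\ell^*$. This is at most $CR_1$, because $R_1\ge2L-\log n\ge L\ge1$. \hfill$\blacksquare$

\subsection{Full Description of the Algorithm}\label{sec:alg}

\begin{enumerate}
\item For each $i$, draw $J_i$ and query the $N$ grid points to obtain $A_i$ and $\mu_i$.
\item For $\ell=1,\dots,n+59$, run $\textsc{Solve}(\ell)$. If it returns a point $\theta^{[\ell]}$, then:
\begin{enumerate}
\item if $\hat\theta$ is not yet defined, set $\hat\theta\gets\theta^{[\ell]}$;
\item otherwise, if $\theta^{[\ell]}\ne\hat\theta$ and the computed slope \eqref{eq:slope} exceeds $11\sqrt m$, set $\hat\theta\gets\theta^{[\ell]}$.
\end{enumerate}
\item If all levels failed, set $\hat\theta\gets\Pi\zeta$.
\item Return any $\hat w$ with $\hat w^Tx_i=\hat\theta_i$ for all $i$.
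\end{enumerate}

\section{Learning 1-Layer Neural Networks with Noisy Activation Function}\label{sec:neural}

Suppose that we see the outputs $\max\{0,w^{*T}x+\varepsilon\}$ of a noisy ReLU unit on a fixed list of inputs, with independent standard normal noise. Condition on which outputs are positive. These outputs then follow \eqref{eq:model} with $S_i=(0,\infty)$, so Theorem \ref{thm:main} applies with $s=1$.

\begin{corollary}
Suppose that $n\ge k+\log(2/\delta)$ outputs are positive, and that their inputs satisfy $X\succeq b^2I$ and Assumption \ref{asp:surv} with $a\ge e^{-n}$. In polynomial time we can compute $\hat w$ such that, with conditional probability at least $1-\delta$,
\[ \|\hat w-w^*\|_2\le\frac Cb\sqrt{\frac{(1+\log(1/a))\,(k+\log(2/\delta))}{n}} . \]
\end{corollary}

The corresponding bound in \cite[Corollary 1]{DGTZ19} is \eqref{eq:old}. Neither result uses the zero outputs.

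\appendix

\section{Proofs Omitted from the Main Text}

\subsection{Useful Known Results}

Below, $\sigma_1,\dots,\sigma_n$ are independent uniform signs. Facts 1--4 are in \cite[Chapters 5, 6 and 11]{BLM13}. Fact 5 is the standard regret bound for projected gradient steps \cite{Zin03}.
\begin{enumerate}
\item \emph{Symmetrization.} For independent random functions $g_i$, we have $\E\sup_u\pm\sum_i(g_i(u)-\E g_i(u))\le2\,\E\sup_u\sum_i\sigma_ig_i(u)$.
\item \emph{Contraction.} If the $g_i$ are fixed and $\beta$-Lipschitz with $g_i(0)=0$, and $U\subset\R^n$ is bounded, then $\E\sup_U\sum_i\sigma_ig_i(u_i)\le\beta\,\E\sup_U\sum_i\sigma_iu_i$.
\item \emph{One-sided bounded differences} (Theorem 6.7 there). Let $Y$ be a function of independent variables, and let $Y_i$ be its infimum over the $i$-th variable. If $\sum_i(Y-Y_i)^2\le v$ always, then $\Prob(Y>\E Y+t)\le e^{-t^2/(2v)}$.
\item \emph{Gaussian concentration.} If $Y$ is a $\beta$-Lipschitz function of a standard Gaussian vector, then $\Prob(Y>\E Y+t)\le e^{-t^2/(2\beta^2)}$.
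\item \emph{Projected gradient steps.} Let $z^1$ and $z$ lie in a closed convex set, with $\|z^1-z\|\le D$. Let $z^{j+1}$ be the projection onto this set of $z^j-\frac D{G\sqrt T}g^j$, where $\|g^j\|\le G$. Then $\frac1T\sum_{j\le T}\langle g^j,z^j-z\rangle\le DG/\sqrt T$.
\end{enumerate}

\subsection{Proofs of Lemmas \ref{lem:dev} and \ref{lem:xi}}\label{app:conc}

\begin{proof}[Proof of Lemma \ref{lem:dev}]
Let $Y$ be the maximum of the sum over the ball. Facts 1 and 2 give $\E Y\le2r\,\E\|\Pi\sigma\|\le2r\sqrt k$. If $u$ is a maximizer, replacing $g_i$ lowers $Y$ by at most $2|u_i|$. Fact 3 with $v=4r^2$ gives $Y\le2r\sqrt k+r\sqrt{8m}\le5r\sqrt m$ with probability at least $1-e^{-m}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:xi}]
The $\xi_i$ are independent, and $\Xi$ is nondecreasing in each of them. So we may assume that they are standard exponential variables. Apply Fact 1. Then, given $\xi$, apply Fact 2 to the vectors $(\xi_iu_i)_i$ and the $2$-Lipschitz maps $v\mapsto\xi_i\min\{(v/\xi_i)^2,1\}$. This gives
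\[
\E\,\Xi\le m+4\sqrt m\,\E\|\Pi(\sigma_i\xi_i)_i\|\le m+4\sqrt{2mk}\le7m .
\]
Write $\xi_i=(g_i^2+g_i'^2)/2$ with independent standard normals. Then $\sqrt\Xi$ is a seminorm of $(g,g')$ that is bounded by $\|(g,g')\|/\sqrt2$. By Fact 4, $\sqrt\Xi\le\sqrt{7m}+\sqrt m\le\sqrt{14m}$ with probability at least $1-e^{-m}$.
\end{proof}

\subsection{Proofs of Lemmas \ref{lem:curv1} and \ref{lem:curv2}}\label{app:curv}

We drop the index $i$, except in $L_i$.

\begin{proof}[Proof of Lemma \ref{lem:curv1}]
Condition on $\zeta$. On $[\zeta,\zeta+1]$ the function $\log\phi(\cdot-\theta^*)$ varies by at most $|t|+1$. So each point of $A$ has $Q_{\theta^*}$-mass at least $e^{-|t|-1}/|A|$. From any point of $A$, the $j$-th nearest other point is at distance at least $j/(2N)$. Hence, for any $Z\in A$ independent of $y$,
\[
\E|Z-y|\ge\frac{e^{-|t|-1}}{|A|}\sum_{j=1}^{|A|-1}\frac j{2N}=\frac{e^{-|t|-1}}4\Big(\mu-\frac1N\Big).
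\]
For $0\le d\le1$ and $r\ge0$, concavity gives $\tanh(rd/2)\ge d\tanh(r/2)\ge dre^{-r}/2$. Insert this in Lemma \ref{lem:grid}(c) and integrate from $0$ to $v$. We obtain
\[ \E[f(v)\mid\zeta]\ge\frac{v^2}{16e}\,e^{-|t|-|v|}\Big(\mu-\frac1N\Big). \]
The lemma follows, since $16e<44$ and $\mu\ge1/N$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:curv2}]
Fix $z_0\in\R$ and $z\in S\cap[z_0,z_0+1]$, and put $\tau=|z_0-\theta^*|$. The set $S$ contains an interval with endpoint $z$ and length $\min\{s/2,1/(\tau+2)\}$. On this interval the density of $y$ varies by a factor of at most $e$. So the density of $y$ on $[z_0,z_0+1]$ is at most
\[ H(z_0)=e\,\big(2/s+|z_0-\theta^*|+2\big)\,\Prob(|y-z_0|\le2). \]
By Fubini's theorem, $\int H\le4e\,(2/s+\E|y-\theta^*|+4)$. Moreover $\E e^{(y-\theta^*)^2/4}\le\sqrt2/\alpha$, so Jensen's inequality gives $\E(y-\theta^*)^2\le4L_i+2$. Thus $\int H\le C_1(1/s+\sqrt{L_i})\le h$ for a suitable $C_1$.

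Let $Z$ be conditionally independent of $y$ given $\zeta$. At most $2dN+1$ grid points lie within distance $d$ of any value of $Z$. By \eqref{eq:joint}, with $d=1/(8h)$,
\[ \Prob(|Z-y|\le d)\le\Big(2d+\frac1N\Big)\int H\le\frac12 . \]
Lemma \ref{lem:grid}(c) now gives $\mathrm{sign}(r)\,\E\psi(\theta^*+r)\ge\frac12\tanh\frac{|r|}{16h}$ for all $r$. Integrate from $0$ to $v$, and keep only the part between $v/2$ and $v$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:opt}}\label{app:opt}

(a) Let $u\in V$ be a unit vector and put $\omega_i=\min\{mu_i^2,1\}$. The matrix $M=muu^T$ gives $\sum_i\omega_i(\theta_i-\zeta_i)^2\le4\ell m$. Also $\sum_{u_i\ne0}u_i^2/\omega_i\le n/m+1\le2n/m$. By Cauchy--Schwarz, $\langle u,\theta-\zeta\rangle^2\le8n\ell$. Now maximize over $u$.

(b) We first show how to find, for a given $\theta$, a matrix $M\in\mathcal M$ with
\begin{equation}\label{eq:inner}
\Gamma_M(\theta)\ge\Big(1-\frac1{2\ell}\Big)\Gamma(\theta).
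\end{equation}
The map $M\mapsto\Gamma_M(\theta)$ is concave on $\mathcal M$. It has the supergradient $\sum_{i:M_{ii}<1}\lambda_i(\theta_i)\Pi e_ie_i^T\Pi$, where the $e_i$ are the standard basis vectors. Its Frobenius norm is at most $G=\sum_i\lambda_i(\theta_i)\Pi_{ii}$, and $G\le\Gamma(\theta)$ because $\Pi\in\mathcal M$. If $G=0$, every $M$ is optimal. Otherwise, run $\lceil4\ell^2m^2\rceil$ steps of projected supergradient ascent from $0$. By Fact 5 with $D=m$, the average iterate satisfies \eqref{eq:inner}. Each projection takes one eigendecomposition.

Now let $r=\sqrt{8n\ell}$ and $T=\lceil16r^4\rceil$. The procedure $\textsc{Solve}(\ell)$ starts at $\Pi\zeta$ and takes $T$ projected steps of size $1/(2\sqrt T)$ in the ball $\{\theta\in V:\|\theta-\Pi\zeta\|\le r\}$. At the iterate $\theta^j$ it computes $M$ as in \eqref{eq:inner}.
\begin{itemize}
\item If $\Gamma_M(\theta^j)>(\ell-\frac12)m$, it uses $g^j=\nabla\Gamma_M(\theta^j)$.
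\item Otherwise it marks $\theta^j$ and uses $g^j=\nabla F(\theta^j)$.
\end{itemize}
It returns the average of the marked iterates, and it fails if there are none. By \eqref{eq:inner}, the marked iterates lie in $\D_\ell$, and so does their average.

Suppose that $\theta^*\in\D_{\ell-1}$. By (a), $\theta^*$ lies in the ball. We have $\|\nabla F\|\le\sqrt n\le2r$, and
\[ \|\nabla\Gamma_M(\theta^j)\|\le\tfrac12\|\theta^j-\theta^*\|+\sqrt{\Gamma(\theta^*)}\le2r . \]
By Fact 5, the average of $\langle g^j,\theta^j-\theta^*\rangle$ over all steps is at most $1/2<m/2$. At an unmarked step this quantity is at least $\Gamma_M(\theta^j)-\Gamma_M(\theta^*)>m/2$. So marked steps exist, and the average over them is below $m/2$. Convexity of $F$ gives $F(\theta^{[\ell]})\le F(\theta^*)+m/2$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Split the samples into $k$ blocks of size at most $2n/k$, and let $x_i=e_j$ in block $j$. For a common set $S$, write $P_t=\normal(t,1,S)$. The first step is the usual argument of Assouad and Le Cam. We use two facts from \cite[Chapter 2]{Tsy09}: a test between two distributions with Kullback--Leibler divergence $D$ has average error at least $(1-\sqrt{D/2})/2$, and also at least $e^{-D}/4$.

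\begin{lemma}\label{lem:two}
Let $c_0=10^{-3}$ and suppose that $\mathrm{KL}(P_t\|P_{t'})\le c_0m/n$. For every estimator there is a $w^*\in\{t,t'\}^k$ under which $\|\hat w-w^*\|_X^2\ge(t-t')^2/40$ with probability greater than $\delta$.
\end{lemma}

\begin{proof}
Suppose first that $m\le5k$. Draw $w^*$ uniformly from $\{t,t'\}^k$, and round each $\hat w_j$ to the nearer of $t$ and $t'$. Each block has divergence at most $10c_0$, so each rounded coordinate is wrong with probability at least $0.45$. The fraction of samples in wrong blocks thus has mean at least $0.45$. It is therefore at least $0.1$ with probability at least $0.35>\delta$. Each such sample has squared error at least $(t-t')^2/4$.

Now suppose that $m>5k$, and put $q=\log(2/\delta)$. Then $q>4$ and $m<5q/4$. Test $(t,\dots,t)$ against $(t',\dots,t')$ by choosing the one nearer to $\hat w$ in $\|\cdot\|_X$. Under one of them, the squared error is at least $(t-t')^2/4$ with probability at least $e^{-c_0m}/4>2e^{-q}=\delta$.
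\end{proof}

The distributions $P_t$ form an exponential family with natural parameter $t$. Hence $\mathrm{KL}(P_t\|P_{t'})$ is at most $(t-t')^2/2$ times the largest variance of $P_v$ for $v$ between $t$ and $t'$. We apply Lemma \ref{lem:two} to two sets.

\medskip\noindent\textbf{A short interval.}
Let $R_0=\min\{R_1,m/(ns^2)\}$, $\tau^2=c_0R_0/32$ and $r=\max\{4ae^{\tau^2},s\}$. Take $S=[-r,r]$ if $r\le1$, and $S=\R$ otherwise. Let $t=\tau$ and $t'=-\tau$. If $r\le1$, both survival probabilities are at least
\[ 2r\phi(\tau+1)\ge\frac{2re^{-\tau^2-1}}{\sqrt{2\pi}}\ge a . \]
For either choice of $S$, all variances are at most $r^2$. Since $R_1e^{R_1/2}\le e^{R_1}-1=m/(na^2)$,
\[ \mathrm{KL}(P_t\|P_{t'})\le2\tau^2r^2=\max\{32a^2\tau^2e^{2\tau^2},\,2\tau^2s^2\}\le c_0m/n . \]
This gives the lower bound $cR_0$.

\medskip\noindent\textbf{A half-line.}
Suppose that $L\ge4$. Take $S=[0,\infty)$, $d=\sqrt{L/8}$, $t=-d$ and $t'=-d(1+\sqrt{c_0m/n})$. Both survival probabilities are at least $\phi(2d+1)\ge e^{-4d^2-2}\ge a$. For $v\le-d$, the density of $P_v$ divided by $de^{-dy}$ is decreasing on $S$. So $P_v$ is stochastically smaller than the exponential distribution of rate $d$, and its second moment is at most $2/d^2$. Hence the divergence is at most $c_0m/n$. This gives the lower bound $cLm/n$.

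\medskip
We have $R\le R_0+Lm/n$. If $L<4$, the second term is at most $CR_0$, because $R_0\ge(m/n)\log2$. So in every case one of the two sets proves the theorem. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:adaptive}}\label{app:adaptive}

Let $\mathcal F_i$ be generated by $(x_j,S_j)_{j\le i}$ and $(y_j,J_j)_{j<i}$. Lemmas \ref{lem:grid}, \ref{lem:curv1} and \ref{lem:curv2}, and the tail bound on $\xi_i$, concern a single sample. They therefore hold conditionally on $\mathcal F_i$. We add this conditioning to the definition of $\bar f_i$. Lemmas \ref{lem:feas}, \ref{lem:light}, \ref{lem:growth} and \ref{lem:opt} and the argument of Section \ref{sec:proof} then hold for each realization. It remains to show that each of (i)--(iii) fails on the event $\{X\succeq b^2I\}$ with probability at most $\delta/3$. Put $m_0=m/C_2$ and $u(\Delta)=(\Delta^Tx_i)_{i\le n}$.

\medskip\noindent\textbf{Nets that do not depend on the design.}
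Fix $r>0$. For $j\ge0$ let $h_j=2^{-j}r/(B\sqrt{nk})$. Let $G_j$ be the set of points of $h_j\mathbb Z^k$ with norm at most $r/(b\sqrt n)+h_j\sqrt k$. Comparing volumes gives $|G_j|\le(C2^jB/b)^k$, so $\log|G_j|\le C(j+1)m_0$.

Suppose that $X\succeq b^2I$ and $\|u(\Delta)\|\le r$. Then $\|\Delta\|\le r/(b\sqrt n)$. Round the coordinates of $\Delta$ to neighboring multiples of $h_j$, independently and without bias. The result lies in $G_j$, and each $u_i$ changes by at most $h_j^2B^2k/4$ in mean square. So for any weights $q_i\ge0$ there is a $\Delta_j\in G_j$ with
\begin{equation}\label{eq:round}
\sum_iq_i\,u_i(\Delta-\Delta_j)^2\le\frac{4^{-j}r^2}{4n}\sum_iq_i .
\end{equation}

\medskip\noindent\textbf{Properties (ii) and (iii).}
For (iii), take $r=\rho$ and $Y(\Delta)=\sum_i(\bar f_i-f_i)(u_i(\Delta))$. For (ii), take $r=1$ and $Y(\Delta)=\sum_i\psi_i(\theta_i^*)u_i(\Delta)$. In both cases Hoeffding's lemma, applied to one sample at a time, shows that for fixed $\Delta,\Delta'$ and $\gamma$,
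\[ \E\exp\Big(\gamma\,(Y(\Delta)-Y(\Delta'))-\frac{\gamma^2}2\|u(\Delta-\Delta')\|^2\Big)\le1 . \]
Hence, for all $d,v>0$,
\[ \Prob\Big(Y(\Delta)-Y(\Delta')>d\sqrt{2v}\ \text{ and }\ \|u(\Delta-\Delta')\|\le d\Big)\le e^{-v}. \]
Set $G_{-1}=\{0\}$. Apply this bound to all pairs in $G_j\times G_{j-1}$, $j\ge0$, with $d=2^{1-j}r$ and $v=C'(j+1)m_0$. For a large absolute constant $C'$, the total failure probability is at most $\delta/3$.

Given $\Delta$ with $\|u(\Delta)\|\le r$, choose $\Delta_j$ by \eqref{eq:round} with $q_i=1$, and let $\Delta_{-1}=0$. Then $\|u(\Delta_j-\Delta_{j-1})\|\le2^{1-j}r$ and $Y(\Delta_j)\to Y(\Delta)$. Summing the increments gives
\[ Y(\Delta)\le\sum_{j\ge0}2^{1-j}r\sqrt{2C'(j+1)m_0}\le5r\sqrt m \]
when $C_2$ is large enough.

\medskip\noindent\textbf{Property (i).}
If $\beta_i\in[0,1]$ is $\mathcal F_i$-measurable, then $\E[e^{\beta_i\xi_i/2}\mid\mathcal F_i]\le(1-\beta_i/2)^{-1}\le e^{\beta_i}$. So
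\[ \sum_i\beta_i\xi_i\le2\sum_i\beta_i+m/2 \]
except with probability $e^{-m/4}$. Take $r=\sqrt m$. Apply this bound with $\beta_i=1$, and with $\beta_i=\min\{u_i(\Delta')^2,1\}$ for each $\Delta'\in G_1$. For large $C_2$, the total failure probability is at most $\delta/3$.

The first choice gives $\sum_i(1+\xi_i)\le4n$. Let $\|u(\Delta)\|^2\le m$. By \eqref{eq:round} with $q_i=1+\xi_i$, some $\Delta_1\in G_1$ has $\sum_i(1+\xi_i)u_i(\Delta-\Delta_1)^2\le m/4$. In particular $\|u(\Delta_1)\|^2\le9m/4$, so $\sum_i\xi_i\min\{u_i(\Delta_1)^2,1\}\le5m$. Finally, $\min\{(v+v')^2,1\}\le2\min\{v^2,1\}+2v'^2$. Therefore
\[ \sum_i\xi_i\min\{u_i(\Delta)^2,1\}\le10m+m/2\le14m . \]
This proves (i) and completes the proof. \hfill$\blacksquare$

\end{document}
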